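\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opV}{\mathbb{V}}
\newcommand{\opT}{\mathbb{T}}
\newcommand{\opM}{\mathbb{M}}
\newcommand{\opK}{\mathbb{K}}
\newcommand{\setX}{\mathsf{X}}
\newcommand{\setY}{\mathsf{Y}}
\newcommand{\setD}{\mathsf{D}}
\newcommand{\setP}{\mathsf{P}}
\newcommand{\setB}{\mathsf{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\NC}{\mathrm{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
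\newcommand{\nn}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}
\title{Sharp sample complexity for monotone risk-neutral generalized Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed equilibrium seeking in stochastic generalized Nash games with risk-neutral players and a merely monotone pseudogradient. Tao et al.\ proved a sample complexity of $\mathcal O(\eps^{-3})$ for a gap function. For the stronger residual criterion, the best known bound is $\mathcal O(\eps^{-2})$, with a constant that grows with the Lipschitz modulus and the initial distance. We determine the sharp constant. For every such game, every $\eta>0$ and all small $\eps$, a distributed variance-reduced forward-backward-forward scheme reaches residual $\eps$ with $(1+\eta)\sigma^2\eps^{-2}$ oracle calls and $\mathcal O(\eps^{-1})$ communication rounds, where $\sigma^2>0$ is the oracle variance at one equilibrium. The rescaled residual is asymptotically a Gaussian vector projected onto a normal cone of the solution set. No uniqueness, growth or nondegeneracy condition is needed. For almost every choice of linear costs and capacities, the scheme also converges almost surely and linearly, even with asymptotically vanishing bias. With unbiased samples it then reaches mean squared error $\eps$ with $(1+o(1))\tr(G\Sigma G^\top)/\eps$ calls and $\mathcal O(\log(1/\eps))$ rounds, where $\Sigma$ is the noise covariance and $G$ is the sensitivity of the equilibrium. Lower bounds for Gaussian noise show that even a centralized algorithm can improve these constants only on a null set of games.
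\end{abstract}

\begin{IEEEkeywords}
Stochastic generalized Nash equilibrium, distributed algorithms, variance reduction, asymptotic efficiency
\end{IEEEkeywords}

\section{Introduction}
A generalized Nash equilibrium problem describes players who minimize individual costs while sharing limited resources. In its stochastic version (SGNEP), the costs are expectations that can only be sampled. A distributed method then spends two resources, oracle calls and rounds of communication. The splitting of Yi and Pavel \cite{YiPavel} turns the search for a variational equilibrium into a monotone inclusion with locally computable blocks, and many stochastic schemes are built on it; see, e.g., \cite{Franci}.

Our starting point is the work of Tao, Iannelli, Marschner, Staudigl, Shanbhag and Cui \cite{Tao}, who combine this splitting with variance reduction and obtain two guarantees. If the operator of the inclusion is strongly monotone, their scheme converges almost surely and linearly, tolerates a vanishing bias, and needs $\mathcal O(1/\eps)$ calls for mean squared error $\eps$. If the operator is only monotone and the iterates stay in a fixed ball, an expected gap of $\eps$ costs $\mathcal O(\eps^{-3})$ calls, spread over $\mathcal O(\eps^{-2})$ rounds.

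More is known for centralized monotone problems. Stochastic mirror-prox attains $\mathcal O(\eps^{-2})$ for the gap \cite{JNT}. For the residual, Cai et al.\ \cite{Cai} obtained $\mathcal O(\eps^{-3})$. Recursive regularization \cite{AllenZhu} reduced this to $\eps^{-2}$ times logarithmic factors, first without constraints \cite{ChenLuo} and recently with them \cite{JiLanZhu,Alacaoglu,LeeKim}; see also \cite{YoonLoizou}. For oracles that are Lipschitz in mean square, as in \cite{Tao}, Lee and Kim \cite{LeeKim} removed the logarithms. Table~\ref{tab} lists these bounds.

Sharp constants belong to another line of work, which goes back to Polyak and Juditsky \cite{PJ}. It covers constrained and nonsmooth problems \cite{DuchiRuan,DDJ} and variance-reduced methods \cite{Frostig,ROOT,JiangPananjady}. In particular, \cite{ROOT} obtains the unit constant for the squared gradient norm in smooth strongly convex minimization. These results rest on strong convexity, or on an active manifold along which the problem is nondegenerate.

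This leaves three questions for monotone games. ($i$) The leading constant in \cite{LeeKim} involves the Lipschitz modulus and the initial primal-dual distance, and therefore the network and the multipliers. Is this dependence necessary at high accuracy? ($ii$) Is there a limit law when equilibria are degenerate or not unique? ($iii$) The distributed operator of a game is never strongly monotone (Remark~\ref{rem:never}). For which games do the fast rates of \cite{Tao} hold?

\smallskip
\noindent\textbf{Contributions:} We answer these questions with one distributed scheme.
\begin{itemize}
\item For \emph{every} monotone game, $(1+\eta)\sigma^2\eps^{-2}$ calls and $\mathcal O(\eps^{-1})$ rounds give residual $\eps$ once $\eps$ is small. We also identify the limit law of the residual (Theorem~\ref{thm:main}, the main result). Bounded iterates are not assumed.
\item For \emph{almost every} monotone game, the scheme converges almost surely and linearly with $\mathcal O(1/\eps)$ calls, also under biased sampling (Lemma~\ref{lem:regular} and Theorem~\ref{thm:linear}).
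\item For these games we compute the exact leading constants for the distance and the residual (Theorem~\ref{thm:eff}) and prove matching lower bounds (Theorem~\ref{thm:lower}).
\end{itemize}
The sharp constants concern a fixed game as $\eps\to0$, and the accuracy from which they apply depends on the game. The earlier bounds in Table~\ref{tab} hold at every accuracy, and several use a weaker oracle. Our bound of that uniform kind is Corollary~\ref{cor:uniform}. A uniform bound $\mathcal O(\ell R/\eps+\nu^2/\eps^2)$ is impossible \cite[Thm.~5.1]{LeeKim}.

\begin{table}[t]
\caption{Oracle calls for accuracy $\eps\to0$ in monotone problems}
\label{tab}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|l|l|}
\hline
Paper & Criterion & Leading term\\ \hline
\cite{Tao} & gap & $\mathcal O(\eps^{-3})$\\ \hline
\cite{JNT} & gap & $\mathcal O(\eps^{-2})$\\ \hline
\cite{ChenLuo,JiLanZhu}, RRSEG in \cite{LeeKim} & residual & $\nu^2\eps^{-2}\log^3(\ell R/\eps)$, up to constant or $\log\log$ factors\\ \hline
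\cite{YoonLoizou} (monotone samples) & residual & $\mathcal O(\nu^2\eps^{-2}\log^2(\ell R/\eps))$\\ \hline
VRAF in \cite{LeeKim} & residual & $70\,(\nu^2+(\ell^2+\delta^2)R^2)\,\eps^{-2}$\\ \hline
This work & residual & $(1+\eta)\,\sigma^2\eps^{-2}$ for any $\eta>0$\\ \hline
\multicolumn{3}{p{0.8\textwidth}}{Here $\ell$ and $\delta$ are Lipschitz constants of the operator and of the noise, $R$ is the initial distance, $\nu^2$ is a global variance bound, and $\sigma^2\le\nu^2$ is the variance at a solution.}
\end{tabular}
\end{table}

Several ingredients are borrowed. The inner iteration is Tseng's forward-backward-forward (FBF) step \cite{Tseng}, and doubling the regularization follows \cite{AllenZhu,ChenLuo}. The closest construction to our epoch is Zhou's method for finite sums \cite{Zhou}. It carries an operator estimate across the stages by sampled differences, treats its error as a constant shift, and ends with a resolvent step that yields a certificate. We adapt this device to compute a point on the graph of the operator to any \emph{relative} accuracy in few rounds. Spending nearly all samples at one preliminary estimate is the idea behind one-step estimators \cite[Sec.~5.7]{vdV} and streaming SVRG \cite{Frostig}. Generic linear convergence through Mignot's theorem goes back to Rockafellar \cite{Rockafellar}. Our lower bound follows Le Cam's argument on superefficiency \cite[Ch.~8]{vdV}.

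\subsection{Preliminaries}
Norms are Euclidean. For a random vector $Z$, let $\nn{Z}=(\E\norm{Z}^2)^{1/2}$ and $\Var Z=\E\norm{Z-\E Z}^2$. The projection onto a closed convex set $Q$ is $\Pi_Q$, its normal cone is $\NC_Q$, and its relative interior is $\ri Q$. The resolvent of an operator $\opM$ is $\J_{\opM}=(\Id+\opM)^{-1}$. We use the following facts, where $\opM$ is maximally monotone and $\lambda>0$.
\begin{itemize}
\item[(F1)] The maps $\J_{\opM/\lambda}$ and $\Id-\J_{\opM/\lambda}$ are everywhere defined and nonexpansive. The set $\opM^{-1}(0)$ is closed and convex. If it is nonempty, then $\J_{\opM/\lambda}\to\Pi_{\opM^{-1}(0)}$ pointwise as $\lambda\downarrow0$ \cite[Ch.~23]{BC}.
\item[(F2)] If $w\in\opM(z)$ and $w'\in\opM(z')$, then $\norm{w-w'}$ and $\lambda\norm{z-z'}$ are both at most $\norm{w-w'+\lambda(z-z')}$. This follows by expanding the square.
\item[(F3)] At almost every interior point $z$ of its domain, $\opM$ is differentiable: $\opM(z)=\{w\}$, and for some matrix $\mathbf G$ we have $w'=w+\mathbf G(z'-z)+o(\norm{z'-z})$ uniformly over $w'\in\opM(z')$ (Mignot \cite{Mignot}; see also \cite{AA}).
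\item[(F4)] If the polyhedron $\{p:Bp\le c\}$ is nonempty, the distance from any $p$ to it is at most a constant times $\norm{(Bp-c)_+}$ (Hoffman \cite{Hoffman}).
\end{itemize}

\subsection{Motivating examples}\label{sec:ex}
Consider two players with decisions in $[-1,1]$ and a void coupling constraint. If the expected costs are $u_i^4/4$, the equilibrium is unique, but the Jacobian of the pseudogradient vanishes there. The classical asymptotic covariance is then undefined. If both expected costs equal $(u_1+u_2)^2/2$, the equilibria form a segment. Theorem~\ref{thm:main} gives a limit law in both cases (Remark~\ref{rem:ex}).

\section{Stochastic Generalized Nash Equilibrium Problems}
\subsection{Game formulation}
Player $i\in\{1,\dots,N\}$ chooses $u_i\in\R^{d_i}$ to minimize $f_i(u)+g_i(u_i)$, where $u=\col(u_i)\in\R^d$. The players share the constraint $Au=\sum_iA_iu_i\le b=\sum_ib_i$ in $\R^m$. Put $g(u)=\sum_ig_i(u_i)$, and let $F(u)=\col(\nabla_{u_i}f_i(u))$ be the pseudogradient.

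\begin{assumption}\label{ass:game}
(i) Each $f_i$ is convex and continuously differentiable in $u_i$. Each $g_i$ is proper, convex and lower semicontinuous, with compact domain $\setD_i$. (ii) $F$ is monotone and Lipschitz on $\setD=\prod_i\setD_i$. (iii) Slater's condition holds: $b$ lies in the open set $\setB=\{b':Au<b'\text{ for some }u\in\setD\}$.
\end{assumption}

A feasible $u^*\in\setD$ is a \emph{variational equilibrium} if $\inner{F(u^*),u-u^*}+g(u)-g(u^*)\ge0$ for all feasible $u$. One exists by Brouwer's theorem. By Slater's condition, the variational equilibria are the $u$-components of the zeros of the KKT operator
\begin{equation*}
\opK(u,y)=\big(F(u)+\partial g(u)+A^\top y\big)\times\big(b-Au+\NC_{\R^m_+}(y)\big),
\end{equation*}
and the set of their multipliers is bounded.

\subsection{Stochastic game setup}
An \emph{oracle call} evaluates a sampled pseudogradient $\tilde F(u,\xi)$, with each player computing its own block. The map $\tilde F$ is jointly measurable. As in \cite{Tao}, one draw of $\xi$ may be used at two points; this counts as two calls.

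\begin{assumption}\label{ass:oracle}
The draws are independent, and for all $u,u'\in\setD$,
\begin{equation*}
\norm{\E\tilde F(u,\xi)-F(u)}\le\beta,\qquad \Var\tilde F(u,\xi)\le\nu^2,\qquad \Var\big(\tilde F(u,\xi)-\tilde F(u',\xi)\big)\le\delta^2\norm{u-u'}^2 .
\end{equation*}
\end{assumption}
If $\tilde F(\cdot,\xi)$ is $L(\xi)$-Lipschitz, as assumed in \cite{Tao}, the last condition holds with $\delta^2=\E L(\xi)^2$. The sampled maps need not be monotone. In Theorem~\ref{thm:linear}, the law of $\xi$ and the bias $\beta$ may change between epochs. The oracle is called \emph{unbiased} if the law is fixed and $\beta=0$.

\section{A Distributed Variance-Reduced FBF Scheme}
\subsection{Distributed splitting}
\begin{assumption}\label{ass:graph}
The players exchange dual variables over a connected undirected graph with positive edge weights.
\end{assumption}
Assumptions \ref{ass:game}--\ref{ass:graph} are in force from now on. Let $\bL$ be the Kronecker product of the graph Laplacian with $I_m$, and put $\bA=\diag(A_i)$ and $\bar b=\col(b_i)$. Player $i$ holds $u_i$, a multiplier $y_i$ and an auxiliary variable $p_i$. For $x=(u,p,y)$ in $\setX=\setD\times\R^{mN}\times\R^{mN}_+$, we use the operators of \cite{YiPavel,Tao}:
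\begin{equation*}
\opV(x)=\begin{bmatrix}F(u)+\bA^\top y\\ \bL y\\ \bar b+\bL(y-p)-\bA u\end{bmatrix},\qquad
\opT(x)=\partial g(u)\times\{0\}\times\NC_{\R^{mN}_+}(y).
\end{equation*}
Write $\opM=\opV+\opT$ and $\setX^*=\opM^{-1}(0)$. The sampled operator $\tilde\opV(x,\xi)$ has $\tilde F$ in place of $F$. Fix a Lipschitz constant $\ell>0$ of $\opV$ on $\setX$, enlarged if necessary so that $\ell\ge\delta$. The \emph{residual} is $\res(x)=\dist(0,\opM(x))$. It controls stationarity, consensus, feasibility and complementarity together.

\begin{remark}\label{rem:never}
We have $\inner{\opV(x)-\opV(x'),x-x'}=\inner{F(u)-F(u'),u-u'}+\inner{\bL(y-y'),y-y'}$. So $\opV$ is monotone. It is never strongly monotone, because this expression vanishes when $x$ and $x'$ differ only in $p$.
\end{remark}

The next lemma is a quantitative form of the equivalence in \cite{YiPavel}.

\begin{lemma}\label{lem:split}
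The operators $\opM$ and $\opK$ are maximally monotone. Fix a zero $(u^*,y^*)$ of $\opK$ and put $\setP^*=\{p:\bL p\le\bar b-\bA u^*\}$. There is a constant $C$ such that the following hold whenever $w=(w_u,w_p,w_y)\in\opM(u,p,y)$.
\begin{itemize}
\item[(a)] The componentwise minimum $y^\circ=\min_iy_i$ satisfies $\norm{y-\one\otimes y^\circ}\le C\norm{w_p}$, and
\begin{equation*}
\Big(w_u-\bA^\top(y-\one\otimes y^\circ),\ \textstyle\sum_iw_{y,i}\Big)\in\opK(u,y^\circ).
\end{equation*}
\item[(b)] $\emptyset\ne\{u^*\}\times\setP^*\times\{\one\otimes y^*\}\subset\setX^*$, and $\dist(p,\setP^*)\le C(\norm{u-u^*}+\norm{w})$.
\end{itemize}
In particular, the $u$-components of points of $\setX^*$ are exactly the variational equilibria.
\end{lemma}
\begin{proof}
For $\alpha<1/\ell$ and any $a$, the map $z\mapsto\J_{\alpha\opT}(a-\alpha\opV(z))$ is a contraction of $\setX$. Hence $\Id+\alpha\opM$ is onto, and $\opM$ is maximal by Minty's theorem. The same argument applies to $\opK$.

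(a) The first bound holds because $w_p=\bL y$ and the graph is connected. The last block of the inclusion says that
\begin{equation}\label{eq:slack}
q:=\bar b+\bL y-\bL p-\bA u-w_y\ge0,\qquad \inner{q_i,y_i}=0\quad\text{for all }i.
\end{equation}
Since $0\le y^\circ\le y_i$, the nonnegative vector $\sum_iq_i=b-Au-\sum_iw_{y,i}$ is orthogonal to $y^\circ$. This gives the second block of the claim. The first block follows from $\bA^\top(\one\otimes y^\circ)=A^\top y^\circ$.

(b) The blocks of $\bar b-\bA u^*-\one\otimes(b-Au^*)/N$ sum to zero, so this vector equals $\bL p'$ for some $p'$, and $p'\in\setP^*$. For any $p'\in\setP^*$, the vector $\bar b-\bA u^*-\bL p'$ is nonnegative, and its inner product with $\one\otimes y^*$ is $\inner{b-Au^*,y^*}=0$. This proves the inclusion. Finally, \eqref{eq:slack} gives $\bL p\le\bar b-\bA u^*+[\bA(u^*-u)+w_p-w_y]$, and (F4) applies.
\end{proof}

\subsection{Distributed algorithm}
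For $z,x\in\setX$, define the sampled difference
\begin{equation*}
\Delta_B(z,x)=\frac1B\sum_{l=1}^B\big[\tilde\opV(z,\xi_l)-\tilde\opV(x,\xi_l)\big],
\end{equation*}
with fresh draws at each use. Conditionally on the past, its error $e=\Delta_B(z,x)-\opV(z)+\opV(x)$ satisfies
\begin{equation}\label{eq:noise}
\norm{\E e}\le2\beta,\qquad \E\norm{e}^2\le\delta^2\norm{z-x}^2/B+4\beta^2 .
\end{equation}
The scheme consists of epochs, described in Algorithm~\ref{alg}. An epoch estimates $\opV$ once from a large batch and afterwards samples only differences.

\begin{algorithm}[t]
\caption{One epoch with input $x\in\setX$ and parameters $(S,\lambda,\theta)$, where $0<\lambda\le\ell$ and $0<\theta\le1$}\label{alg}
(1) Set $\alpha=1/(4\ell)$, $\vartheta=\theta/8$, $\kappa=\lfloor\log_2(\ell/\lambda)\rfloor$, and
\begin{equation*}
\lambda_j=2^j\lambda,\qquad K_j=\Big\lceil\frac{16\ell}{\lambda_j}\ln\frac2{\vartheta^2}\Big\rceil,\qquad B_j=1+\Big\lfloor\frac{24\delta^2}{\ell\lambda_j\vartheta^2}\Big\rfloor .
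\end{equation*}
(2) Set $x_0=x$ and $\bar V_0=S^{-1}\sum_{l=1}^S\tilde\opV(x,\xi_l)$.\\
(3) For $j=0,\dots,\kappa$, do (3a) and (3b).\\
(3a) Set $z_0=x_j$. For $k=0,\dots,K_j-1$, compute
\begin{align*}
a_k&=\bar V_j+\Delta_{B_j}(z_k,x_j), &
z_{k+\frac12}&=\J_{\frac{\alpha}{1+\alpha\lambda_j}\opT}\Big(\frac{z_k-\alpha a_k+\alpha\lambda_jx_j}{1+\alpha\lambda_j}\Big),\\
a'_k&=\bar V_j+\Delta_{B_j}(z_{k+\frac12},x_j), &
z_{k+1}&=\Pi_{\setX}\big(z_{k+\frac12}-\alpha(a'_k-a_k)\big).
\end{align*}
(3b) Set $x_{j+1}=z_{K_j}$ and $\bar V_{j+1}=\bar V_j+\Delta_{B_jK_j}(x_{j+1},x_j)+\lambda_j(x_{j+1}-x_j)$.\\
(4) With $\Lambda=\lambda_{\kappa+1}$, return $\hat x=\J_{\opT/\Lambda}(x_{\kappa+1}-\bar V_{\kappa+1}/\Lambda)$ and $\hat s=\Lambda(x_{\kappa+1}-\hat x)-\bar V_{\kappa+1}$.
\end{algorithm}

The resolvent of $\opT$ and the projection onto $\setX$ act player by player. To evaluate its block of $\tilde\opV$ at a new point, for any number of draws, a player needs the decisions that enter its cost and the variables $(p_j,y_j)$ of its graph neighbors. We call one such exchange a \emph{round}. Once the parameters are fixed, no global quantity is computed.

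The output satisfies $\hat s\in\opT(\hat x)$. We write $\hat x=(\hat u,\hat p,\hat y)$ and call
\begin{equation*}
\hat w=\opV(\hat x)+\hat s\in\opM(\hat x)
\end{equation*}
the \emph{residual vector} of the output. Clearly $\res(\hat x)\le\norm{\hat w}$.

\section{Convergence Analysis}
\subsection{Analysis of one epoch}
Let the input $x$ be square integrable and independent of the draws of the epoch. For stage $j$, define
\begin{equation*}
v_j=\bar V_j-\opV(x_j),\qquad z_j^*=\J_{\opM/\lambda_j}(x_j-v_j/\lambda_j),\qquad w_j=\lambda_j(x_j-z_j^*)-v_j\in\opM(z_j^*).
\end{equation*}
Thus $z_j^*$ is the zero of the $\lambda_j$-strongly monotone operator $\opM_j=\opM+v_j+\lambda_j(\Id-x_j)$.

\begin{lemma}\label{lem:inner}
For $0\le j\le\kappa$, we have $\lambda_j\nn{x_{j+1}-z_j^*}\le\vartheta\lambda_j\nn{x_j-z_j^*}+8\beta$.
\end{lemma}
\begin{proof}
Condition on the history before stage $j$. Write $z^*=z_j^*$, $r=\norm{x_j-z^*}$ and $\omega=\alpha\lambda_j\le1/4$. Fix $k$, put $z'=z_{k+\frac12}$ and $\tilde z=z'-\alpha(a_k'-a_k)$, and let $e,e'$ be the errors of the two sampled differences. Then $a_k=\opV(z_k)+v_j+e$ and $a'_k=\opV(z')+v_j+e'$.

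The resolvent step gives $(z_k-z')/\alpha-a_k\in\opT(z')+\lambda_j(z'-x_j)$, so $(z_k-\tilde z)/\alpha-e'\in\opM_j(z')$. By strong monotonicity,
\begin{equation*}
\inner{z_k-\tilde z,z'-z^*}\ge\omega\norm{z'-z^*}^2+\alpha\inner{e',z'-z^*}.
\end{equation*}
Also $\norm{\tilde z-z'}^2\le3\alpha^2(\ell^2\norm{z_k-z'}^2+\norm e^2+\norm{e'}^2)$. Since $z^*\in\setX$,
\begin{align*}
\norm{z_{k+1}-z^*}^2&\le\norm{\tilde z-z^*}^2=\norm{z_k-z^*}^2-2\inner{z_k-\tilde z,z'-z^*}-\norm{z_k-z'}^2+\norm{\tilde z-z'}^2\\
&\le\norm{z_k-z^*}^2-2\omega\norm{z'-z^*}^2-\tfrac{13}{16}\norm{z_k-z'}^2-2\alpha\inner{e',z'-z^*}+3\alpha^2(\norm e^2+\norm{e'}^2).
\end{align*}
Put $\chi=6\alpha^2\delta^2/B_j\le\omega\vartheta^2/16$. The point $z'$ is determined before $e'$ is drawn, so \eqref{eq:noise} yields
\begin{align*}
-2\alpha\E\inner{e',z'-z^*}&\le4\alpha\beta\,\E\norm{z'-z^*}\le\tfrac\omega2\E\norm{z'-z^*}^2+8\alpha^2\beta^2/\omega,\\
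3\alpha^2\E(\norm e^2+\norm{e'}^2)&\le\chi\big(\E\norm{z_k-z^*}^2+\E\norm{z'-z^*}^2+2r^2\big)+24\alpha^2\beta^2 .
\end{align*}
The total coefficient of $\E\norm{z'-z^*}^2$ is at most $-\omega$. Using $\norm{z'-z^*}^2\ge\frac12\norm{z_k-z^*}^2-\norm{z_k-z'}^2$ and $\omega\le1/4$, we get
\begin{equation*}
\E\norm{z_{k+1}-z^*}^2\le(1-\omega/4)\,\E\norm{z_k-z^*}^2+\omega\vartheta^2r^2/8+14\alpha^2\beta^2/\omega .
\end{equation*}
Since $\exp(-\omega K_j/4)\le\vartheta^2/2$, iterating gives $\E\norm{x_{j+1}-z^*}^2\le\vartheta^2r^2+56\beta^2/\lambda_j^2$. Take total expectations and square roots.
\end{proof}

An epoch reproduces both the resolvent point and the corresponding operator value of its first stage. For an unbiased oracle, its error is proportional to the length of that resolvent step, with a factor $\theta$ that we are free to choose.

\begin{proposition}\label{prop:epoch}
Write $(v,z,w)=(v_0,z_0^*,w_0)$, so that $v$ is the error of the large batch. Then
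\begin{align}
\max\{\nn{\hat w-w},\ \lambda\nn{\hat x-z}\}&\le\theta\lambda\nn{x-z}+32(\kappa+4)\beta,\label{eq:rel}\\
\max\{\norm w,\ \lambda\norm{x-z}\}&\le\norm v+\lambda\dist(x,\setX^*),\label{eq:path}\\
\nn{\hat w}&\le(1+\theta)\big(\nn v+\lambda\nn{\dist(x,\setX^*)}\big)+32(\kappa+4)\beta.\label{eq:res}
\end{align}
For a universal constant $C$, the epoch uses at most
\begin{equation}\label{eq:cost}
S+C\Big(\frac\ell\lambda+\frac{\delta^2}{\lambda^2\theta^2}\Big)\ln\frac2\theta\quad\text{calls}\qquad\text{and}\qquad C\,\frac\ell\lambda\ln\frac2\theta\quad\text{rounds.}
\end{equation}
\end{proposition}
\begin{proof}
Put $\rho_j=\lambda_j\nn{x_j-z_j^*}$ and $E_j=\vartheta\rho_j+8\beta$. By Lemma~\ref{lem:inner}, $\lambda_j\nn{x_{j+1}-z_j^*}\le E_j$. Let $e_j$ be the error of the sampled difference in step (3b). Since $\delta/\sqrt{B_jK_j}\le\lambda_j\vartheta/2$, \eqref{eq:noise} gives
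\begin{equation*}
\nn{e_j}\le\tfrac\vartheta2(\rho_j+E_j)+2\beta\le E_j .
\end{equation*}
Step (3b) reads $v_{j+1}=v_j+\lambda_j(x_{j+1}-x_j)+e_j$. Therefore
\begin{equation*}
\zeta_j:=\lambda_{j+1}(x_{j+1}-z_j^*)-v_{j+1}-w_j=\lambda_j(x_{j+1}-z_j^*)-e_j,\qquad\nn{\zeta_j}\le2E_j .
\end{equation*}
For $j<\kappa$ we have $w_{j+1}-w_j+\lambda_{j+1}(z_{j+1}^*-z_j^*)=\zeta_j$. By (F2),
\begin{equation}\label{eq:step}
\nn{w_{j+1}-w_j}\le2E_j,\qquad\lambda_{j+1}\nn{z_{j+1}^*-z_j^*}\le2E_j .
\end{equation}
Hence $\rho_{j+1}\le4E_j$ and $E_{j+1}\le E_j/2+8\beta$. By induction, $E_j\le2^{-j}\vartheta\rho_0+16\beta$.

For step (4), put $s=w_\kappa-\opV(z_\kappa^*)\in\opT(z_\kappa^*)$. Then
\begin{equation*}
\hat s-s+\Lambda(\hat x-z_\kappa^*)=\zeta_\kappa-\big(\opV(x_{\kappa+1})-\opV(z_\kappa^*)\big).
\end{equation*}
The right side has $L^2$ norm at most $4E_\kappa$, because $\ell<\Lambda=2\lambda_\kappa$. By (F2) for $\opT$, both $\nn{\hat s-s}$ and $\Lambda\nn{\hat x-z_\kappa^*}$ are at most $4E_\kappa$. Thus $\nn{\hat w-w_\kappa}\le8E_\kappa$. Together with \eqref{eq:step}, this bounds the left side of \eqref{eq:rel} by
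\begin{equation*}
2\sum_{j<\kappa}E_j+8E_\kappa\le8\vartheta\rho_0+32(\kappa+4)\beta,
\end{equation*}
which proves \eqref{eq:rel}.

Next, $w=\lambda(\Id-\J_{\opM/\lambda})(x-v/\lambda)$ and $\norm{x-z}\le\norm{(\Id-\J_{\opM/\lambda})x}+\norm v/\lambda$. The map $\Id-\J_{\opM/\lambda}$ is nonexpansive and vanishes on $\setX^*$. This gives \eqref{eq:path}, and \eqref{eq:res} follows. Finally, stage $j$ uses $6B_jK_j$ calls and at most $2K_j+1$ rounds. Summing the geometric series in $j$ gives \eqref{eq:cost}.
\end{proof}

\subsection{Linear convergence without strong monotonicity}
We replace strong monotonicity by an error bound: for some $\gamma>0$ and some closed convex set $\setY$ with $\setX^*\subset\setY\subset\setX$,
\begin{equation}\label{eq:EB}
\dist(\Pi_{\setY}x,\setX^*)\le\gamma\norm w\qquad\text{whenever }w\in\opM(x).
\end{equation}
Let $\Gamma(h,b)$ denote the game with capacity $b\in\setB$ in which $\inner{h_i,u_i}$ is added to the cost of player $i$. Its pseudogradient is $F+h$.

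\begin{definition}
A game is \emph{regular} if $\opK^{-1}$ is differentiable at $0$ in the sense of (F3). We then write $(u^*,y^*)$ for its unique KKT point and $G$ for the upper left $d\times d$ block of the derivative.
\end{definition}

\begin{lemma}\label{lem:regular}
(a) The game $\Gamma(h,b)$ is regular for almost every $(h,b)\in\R^d\times\setB$.

(b) In a regular game there are $\gamma_0,r_0>0$ such that, for all $x=(u,p,y)$ and $w\in\opM(x)$,
\begin{align}
\dist(x,\setX^*)&\le\gamma_0\norm w\qquad\text{if }\norm w\le r_0,\label{eq:local}\\
\norm{u-u^*}&\le\gamma_0\norm w,\label{eq:primal}\\
u-u^*&=Gw_u+\mathcal O(\norm{w_p}+\norm{w_y})+o(\norm w)\qquad\text{as }w\to0.\label{eq:expand}
\end{align}

(c) In any game, \eqref{eq:local} implies \eqref{eq:EB} with $\setY=\{x\in\setX:y\le y_{\max}\one\}$, where $y_{\max}$ is any upper bound on the entries of the equilibrium multipliers.
\end{lemma}
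\begin{proof}
(a) The KKT operator of $\Gamma(h,b)$ has the form $\opK_0+(h,b)$ for a fixed maximally monotone $\opK_0$. It has a zero for each $(h,b)\in\R^d\times\setB$. So the open set $-(\R^d\times\setB)$ lies in the domain of $\opK_0^{-1}$, and (F3) applies.

(b) Insert Lemma~\ref{lem:split}(a) into the expansion of $\opK^{-1}$ at $0$. This gives \eqref{eq:expand}, as well as
\begin{equation}\label{eq:uy}
\norm{u-u^*}+\norm{y-\one\otimes y^*}=\mathcal O(\norm w)\qquad\text{as }w\to0.
\end{equation}
Lemma~\ref{lem:split}(b) then gives \eqref{eq:local}. The bound \eqref{eq:primal} extends to large $w$ because $\setD$ is bounded.

(c) For $\norm w\le r_0$, use that $\Pi_\setY$ is nonexpansive and fixes $\setX^*$. For $\norm w>r_0$, note that $\Pi_\setY$ leaves $u$ and $p$ unchanged and makes $y$ bounded. Lemma~\ref{lem:split}(b) gives $\dist(\Pi_\setY x,\setX^*)\le C(1+\norm w)\le C(1/r_0+1)\norm w$.
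\end{proof}

Condition \eqref{eq:local} also holds for \emph{every} game with affine $F$ in which each $g_i$ is the indicator of a polytope, since polyhedral multifunctions are locally upper Lipschitz \cite{Robinson}. This covers the Cournot games studied in \cite{Tao}.

\begin{theorem}[Almost sure and linear convergence]\label{thm:linear}
Suppose that \eqref{eq:EB} holds, and put $\lambda=\min\{\ell,1/(8\gamma)\}$. Starting at $x^0\in\setX$, run epoch $t=0,1,\dots$ from $x^t$ with parameters $(4^t,\lambda,1)$, and set $x^{t+1}=\Pi_\setY\hat x$. Let the bias in epoch $t$ be at most $\beta_02^{-t}$, and put $Q=\gamma(2\nu+(32\kappa+130)\beta_0)$. Then
\begin{equation*}
\nn{\dist(x^t,\setX^*)}\le4^{-t}\dist(x^0,\setX^*)+4Q\,2^{-t},
\end{equation*}
and $\dist(x^t,\setX^*)\to0$ almost surely. Mean squared distance $\eps$ is reached with $\mathcal O(1/\eps)$ calls and $\mathcal O(\log(1/\eps))$ rounds.
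\end{theorem}
\begin{proof}
Let $D_t=\nn{\dist(x^t,\setX^*)}$. In epoch $t$ we have $\nn v\le(\nu+\beta_0)2^{-t}$. By \eqref{eq:EB} and \eqref{eq:res}, $D_{t+1}\le D_t/4+Q2^{-t}$, and the bound follows by induction. Since $\sum_tD_t^2<\infty$, the series $\sum_t\dist(x^t,\setX^*)^2$ is finite almost surely. By \eqref{eq:cost}, epoch $t$ uses $4^t+\mathcal O(1)$ calls and $\mathcal O(1)$ rounds.
\end{proof}

\begin{remark}
Proposition~\ref{prop:epoch} and Theorem~\ref{thm:linear} do not use the game structure. They hold for any solvable inclusion with $\opT$ maximally monotone and $\opV$ monotone and Lipschitz on a closed convex set $\setX$ containing the domain of $\opT$, under the analogue of Assumption~\ref{ass:oracle}. If $\opV$ is $\mu$-strongly monotone, as in \cite[Thm.~1]{Tao}, then \eqref{eq:EB} holds with $\setY=\setX$ and $\gamma=1/\mu$. As in that paper, the permitted bias is proportional to the inverse square root of the batch size.
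\end{remark}

\subsection{Convergence analysis under monotonicity}
From here on the oracle is unbiased. In this subsection no error bound is assumed. Fix $x^0\in\setX$ and put
\begin{equation*}
x^\dagger=(u^\dagger,p^\dagger,y^\dagger)=\Pi_{\setX^*}x^0,\qquad R=\norm{x^0-x^\dagger},\qquad\Sigma=\Cov\tilde F(u^\dagger,\xi),\qquad\sigma^2=\tr\Sigma .
\end{equation*}
A single epoch already replaces the term $\ell R/\sqrt n$ in \cite[Thm.~4.1]{LeeKim} by $\ell R/n$.

\begin{corollary}\label{cor:uniform}
For $n\ge4$, one epoch from $x^0$ with parameters $(n,\delta/\sqrt n+\ell/n,1)$ uses $\mathcal O(n)$ calls, with a universal constant, and
\begin{equation*}
\nn{\hat w}\le\frac{2\sigma+4\delta R}{\sqrt n}+\frac{2\ell R}n .
\end{equation*}
\end{corollary}
\begin{proof}
Apply \eqref{eq:res} and \eqref{eq:cost}, using $\nn v\le(\sigma+\delta R)/\sqrt n$.
\end{proof}

To obtain the sharp constant we use two epochs. Given $\theta\in(0,1]$ and $n\ge\theta^{-4}$, run a pilot epoch from $x^0$, and then a main epoch from the pilot's output $x^1$, with parameters
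\begin{equation}\label{eq:schedule}
\text{pilot: }\big(\lceil\sqrt n\,\rceil,\ \ell n^{-1/8},\ n^{-1/8}\big),\qquad\qquad\text{main: }\Big(n,\ \frac{\ell}{\theta^2\sqrt n},\ \theta\Big).
\end{equation}
The only problem constants that this requires are $\ell$ and $\delta$. Let $\xi_1,\dots,\xi_n$ be the large batch of the last epoch, and define
\begin{equation*}
Z_n=\frac1{\sqrt n}\sum_{l=1}^n\big(\opV(x^\dagger)-\tilde\opV(x^\dagger,\xi_l)\big).
\end{equation*}
By the central limit theorem, $Z_n$ converges in law to $Z=(Z_u,0,0)$, where $Z_u$ is centered Gaussian with covariance $\Sigma$. Since $\E\norm{Z_n}^2=\sigma^2=\E\norm Z^2$, the variables $\norm{Z_n}^2$ are uniformly integrable.

\begin{theorem}[Sharp complexity for every monotone game]\label{thm:main}
Let $\hat w_n$ be the residual vector produced by \eqref{eq:schedule}, and let $\mathcal C=\NC_{\setX^*}(x^\dagger)$.
\begin{itemize}
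\item[(a)] For a universal constant $C$, the scheme uses at most $(1+C\theta)n+C\sqrt n\ln(2n)$ calls and $C\theta\sqrt n+Cn^{1/8}\ln(2n)$ rounds.
\item[(b)] The pilot error $D_n=\nn{x^1-x^\dagger}$ does not depend on $\theta$ and tends to zero, and
\begin{equation*}
\sqrt n\,\nn{\hat w_n}\le(1+\theta)\big(\sigma+2\ell\theta^{-2}D_n\big).
\end{equation*}
\item[(c)] $\displaystyle\lim_{\theta\downarrow0}\ \limsup_{n\to\infty}\ \nn{\sqrt n\,\hat w_n-\Pi_{\mathcal C}Z_n}=0$.
\item[(d)] If the variational equilibrium is unique, then $\nn{\sqrt n\,\hat w_n-Z_n}\to0$ for each fixed $\theta$.
\end{itemize}
In particular, let $\sigma>0$ and $\eta\in(0,1]$, and take $\theta$ to be a small universal multiple of $\eta$. For all sufficiently small $\eps$, the scheme achieves $\E[\res(\hat x)^2]\le\eps^2$ with at most $(1+\eta)\sigma^2/\eps^2$ calls and $\eta\sigma/\eps$ rounds.
\end{theorem}
\begin{proof}
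(a) Insert \eqref{eq:schedule} into \eqref{eq:cost}, and use $\delta\le\ell$ and $\theta\ln(2/\theta)\le1$.

(b) Let $\lambda'=\ell n^{-1/8}$ and $x'_n=\J_{\opM/\lambda'}x^0$. In the pilot epoch, $\nn v/\lambda'\le(\nu/\ell)n^{-1/8}$ and $\norm{z-x_n'}\le\norm v/\lambda'$. By \eqref{eq:rel} and \eqref{eq:path},
\begin{equation}\label{eq:pilot}
\nn{x^1-x_n'}\le(R+2\nu/\ell)\,n^{-1/8}.
\end{equation}
Since $x_n'\to x^\dagger$ by (F1), we get $D_n\to0$.

Now let $v,z,w,\lambda$ refer to the main epoch, and put $c=\sqrt n\lambda=\ell/\theta^2$. Given $x^1$, the vector $\sqrt n\,v+Z_n$ is $n^{-1/2}$ times a sum of $n$ independent centered vectors, each of variance at most $\delta^2\norm{u^1-u^\dagger}^2$. Hence
\begin{equation}\label{eq:batch}
\nn{\sqrt n\,v+Z_n}\le\delta\nn{u^1-u^\dagger}\le\delta D_n .
\end{equation}
So $\sqrt n\nn v\le\sigma+\delta D_n$. The claim follows from \eqref{eq:res} and $\delta\le c$.

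(c) Define the maps
\begin{equation*}
\Psi_{n,c}(a)=c\,(\Id-\J_{\opM/\lambda})(x^\dagger+a/c),\qquad\Psi_c(a)=c\,(\Id-\Pi_{\setX^*})(x^\dagger+a/c)=a-\Pi_{c(\setX^*-x^\dagger)}a .
\end{equation*}
They are nonexpansive and vanish at $0$. For fixed $c$ we have $\lambda\to0$ as $n\to\infty$, so $\Psi_{n,c}\to\Psi_c$ pointwise by (F1). As $c\to\infty$, the convex sets $c(\setX^*-x^\dagger)$ increase, and the closure of their union is the tangent cone of $\setX^*$ at $x^\dagger$. The projections onto them therefore converge to the projection onto that cone. By Moreau's decomposition, $\Psi_c\to\Pi_{\mathcal C}$ pointwise.

Pointwise convergence of nonexpansive maps is uniform on balls. Moreover, any two of these maps differ at $a$ by at most $2\norm a$. Uniform integrability of $\norm{Z_n}^2$ thus gives
\begin{equation}\label{eq:maps}
\lim_{n\to\infty}\nn{\Psi_{n,c}(Z_n)-\Psi_c(Z_n)}=0,\qquad\lim_{c\to\infty}\sup_n\nn{\Psi_c(Z_n)-\Pi_{\mathcal C}Z_n}=0 .
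\end{equation}
We have $\sqrt n\,w=c\,(\Id-\J_{\opM/\lambda})(x^1-\sqrt n\,v/c)$. By nonexpansiveness and \eqref{eq:batch},
\begin{equation}\label{eq:w}
\nn{\sqrt n\,w-\Psi_{n,c}(Z_n)}\le(c+\delta)D_n .
\end{equation}
By \eqref{eq:rel} and \eqref{eq:path}, $\sqrt n\nn{\hat w_n-w}\le\theta(\sigma+(c+\delta)D_n)$. Combine this with \eqref{eq:maps} and \eqref{eq:w}. Let $n\to\infty$ first, and then $\theta\downarrow0$.

(d) All vectors in $\setX^*-x^\dagger$ now have zero $u$-block, while $Z_n$ vanishes outside the $u$-block. So $Z_n$ is orthogonal to $\setX^*-x^\dagger$, and $\Psi_c(Z_n)=Z_n$. By \eqref{eq:maps} and \eqref{eq:w}, $\sqrt n\,w-Z_n\to0$ in $L^2$. With \eqref{eq:batch}, this gives $\sqrt n\,\lambda(x^1-z)=\sqrt n(w+v)\to0$ in $L^2$. Now \eqref{eq:rel} shows that $\sqrt n(\hat w_n-w)\to0$ in $L^2$.

For the last statement, take $n=\lceil(1+2\theta)^2\sigma^2/\eps^2\rceil$ in (a) and (b).
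\end{proof}

\begin{remark}[The gap function]
Let $H(x)$ be $g(u)$ plus the indicator of $\{y\ge0\}$, so that $\opT=\partial H$. The criterion of \cite{Tao} is
\begin{equation*}
\Gap(\hat x)=\sup\{\inner{\opV(x),\hat x-x}+H(\hat x)-H(x):x\in\setX,\ \norm{x-x_c}\le r\}.
\end{equation*}
Monotonicity and convexity give $\Gap(\hat x)\le\norm{\hat w}(\norm{\hat x-x_c}+r)$. By \eqref{eq:rel} and \eqref{eq:path}, $\nn{\hat x-x^\dagger}\le3D_n+2\nn v/\lambda$, which is bounded in $n$. An expected gap of $\eps$ therefore takes $\mathcal O(\eps^{-2})$ calls and $\mathcal O(\eps^{-1})$ rounds.
\end{remark}

\begin{remark}[The limit law]\label{rem:ex}
By (c) and a diagonal argument, each game admits a sequence $\theta_n\to0$ for which the scheme uses $n+o(n)$ calls and $\sqrt n\,\hat w_n$ converges in law to $\Pi_{\mathcal C}Z$. Consider the examples of Section~\ref{sec:ex}, with $A=0$. In the first, (d) shows that $\sqrt n(\hat u_1^3,\hat u_2^3)$ converges in law to $Z_u$. In the second, if $u^\dagger$ is not an endpoint of the segment, the limit is the projection of $Z_u$ onto the line spanned by $(1,1)$. Noise along the set of equilibria does not contribute.
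\end{remark}

\subsection{Exact constants for almost every game}
In regular games the parameter $\eta$ can be removed by an explicit schedule, and the distance to the equilibrium has an exact constant too. When local constraints are active, $\res(\hat x)$ may be smaller than $\norm{\hat w}$. The next lemma quantifies this for polytopes.

\begin{lemma}\label{lem:face}
Let each $g_i$ be the indicator of a polytope. Call a regular game \emph{nondegenerate} if $s^*:=-F(u^*)-A^\top y^*$ lies in $\ri\NC_\setD(u^*)$, and let $P$ be the orthogonal projector onto $\NC_\setD(u^*)^\perp$. Then $\Gamma(h,b)$ is nondegenerate for almost every $(h,b)$. In a nondegenerate game there is $r_1>0$ such that $w\in\opM(x)$ and $\norm w\le r_1$ imply
\begin{equation*}
Pw_u=P(F(u)+\bA^\top y),\qquad\norm{Pw_u}^2\le\res(x)^2\le\norm{Pw_u}^2+\norm{w_p}^2+\norm{w_y}^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Consider the quadruples $(u,s,y,q)$ with $s$ in the relative boundary of $\NC_\setD(u)$ and $q\in\NC_{\R^m_+}(y)$. They lie in finitely many polyhedra of dimension at most $d+m-1$. Their image under the Lipschitz map $(u,s,y,q)\mapsto(-F(u)-A^\top y-s,\ Au-q)$ is a null set. It contains every $(h,b)$ for which the game is regular but degenerate.

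For the second claim, write $w_u=F(u)+\bA^\top y+s$ with $s\in\NC_\setD(u)$. By \eqref{eq:uy}, $(u,s)\to(u^*,s^*)$ as $w\to0$. For $u$ near $u^*$, the cone $\NC_\setD(u)$ is a face of $\NC_\setD(u^*)$. For small $w$, this face contains the point $s\in\ri\NC_\setD(u^*)$, so the two cones coincide. Hence $P$ annihilates $\NC_\setD(u)$, which gives the identity and the lower bound. Also $s-(I-P)w_u\in\NC_\setD(u)$ for small $w$, so $(Pw_u,w_p,w_y)\in\opM(x)$. This gives the upper bound.
\end{proof}

\begin{theorem}[Exact constants]\label{thm:eff}
Let the game be regular. For large $n$, use either of the following schedules.
\begin{itemize}
\item[(A)] Run \eqref{eq:schedule} with $\theta=1/\ln n$.
\item[(B)] With $\tau=(\ln n)^{-1/4}$, run $\lfloor\log_4(\tau^2n)\rfloor$ epochs as in Theorem~\ref{thm:linear}, and then one epoch with parameters $(n,\ell\tau^2,1)$.
\end{itemize}
Both use $n+o(n)$ calls. Schedule (A) uses $o(\sqrt n)$ rounds and needs neither $\gamma$ nor $y_{\max}$. Schedule (B) uses $\mathcal O(\log n)$ rounds. In both cases, $\sqrt n(\hat u-u^*)$ converges in law to $GZ_u$, and
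\begin{equation*}
n\,\E\norm{\hat w}^2\to\tr\Sigma,\qquad n\,\E\norm{\hat u-u^*}^2\to\tr(G\Sigma G^\top).
\end{equation*}
In the nondegenerate case of Lemma~\ref{lem:face}, also $n\,\E[\res(\hat x)^2]\to\tr(P\Sigma)$.
\end{theorem}
\begin{proof}
The costs follow from \eqref{eq:cost} and Theorems~\ref{thm:linear} and \ref{thm:main}(a). Let $x,v,z,w,\lambda$ refer to the last epoch, and put $D=\nn{\dist(x,\setX^*)}$. We claim that
\begin{equation}\label{eq:three}
\lambda\to0,\qquad D\to0,\qquad\sqrt n\,\lambda D\to0 .
\end{equation}
For (B), Theorem~\ref{thm:linear} gives $D=\mathcal O(1/(\tau\sqrt n))$, which suffices. For (A), the vector $\lambda'(x^0-x'_n)\in\opM(x_n')$ has norm at most $\lambda'R$. So \eqref{eq:local} and \eqref{eq:pilot} give $D=\mathcal O(n^{-1/8})$, while $\sqrt n\lambda=\ell\ln^2n$. This proves \eqref{eq:three}.

Let $x^*=\Pi_{\setX^*}x$. Monotonicity gives $\inner{w,z-x^*}\ge0$, where $w=\lambda(x-z)-v$. Since $v$ vanishes outside the $u$-block, \eqref{eq:primal} yields
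\begin{equation*}
\lambda\inner{z-x,z-x^*}\le-\inner{v,z-x^*}\le\gamma_0\norm v\norm w .
\end{equation*}
Moreover, $2\inner{z-x,z-x^*}\ge\norm{z-x}^2-\norm{x-x^*}^2$. With $\sqrt n\nn v\le\nu$, \eqref{eq:path} and the Cauchy--Schwarz inequality, we obtain
\begin{equation*}
n\lambda^2\nn{z-x}^2\le n\lambda^2D^2+2\lambda\gamma_0\nu(\nu+\sqrt n\lambda D)\to0 .
\end{equation*}
By \eqref{eq:rel}, $\nn{\hat w+v}\le2\lambda\nn{x-z}=o(n^{-1/2})$. As in \eqref{eq:batch}, $\nn{\sqrt n\,v+Z_n}\le\delta D$, because every point of $\setX^*$ has $u$-component $u^*=u^\dagger$. Hence $\sqrt n\,\hat w-Z_n\to0$ in $L^2$.

In particular, $n\norm{\hat w}^2$ is uniformly integrable, $\hat w\to0$ in probability, and $\sqrt n(\hat w_p,\hat w_y)\to0$ in $L^2$. By \eqref{eq:primal} and \eqref{eq:expand}, it follows that $\sqrt n(\hat u-u^*-G\hat w_u)\to0$ in $L^2$. This proves the limit law and the two displayed limits. For the last one, use Lemma~\ref{lem:face} on the event $\{\norm{\hat w}\le r_1\}$. The complement contributes $o(1)$, by $\res(\hat x)\le\norm{\hat w}$ and uniform integrability.
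\end{proof}

\section{Lower Bounds}
No lower bound can hold at every game, since an algorithm may ignore its samples and return a fixed point. We show that the constants above can be improved only on a null set. The following lemma is a version of Le Cam's theorem on superefficiency. We include a proof because our target is differentiable only almost everywhere.

\begin{lemma}\label{lem:lecam}
Let $\Sigma\succ0$, and let $\psi$ be a vector-valued map on $\R^d$ that is differentiable almost everywhere. Let $\hat\psi_n$ be any randomized estimator based on $n$ independent draws from $\mathcal N(h,\Sigma)$. Then, for almost every $h$,
\begin{equation*}
\sup_{k\in\mathbb N}\ \limsup_{n\to\infty}\ \E_h\min\{n\norm{\hat\psi_n-\psi(h)}^2,k\}\ge\tr\big(\psi'(h)\Sigma\psi'(h)^\top\big).
\end{equation*}
\end{lemma}
\begin{proof}
The map $\psi$ is continuous almost everywhere and hence measurable. Fix $k$. Put $\phi(a)=\min\{\norm a^2,k\}$ and $R_n(h)=\E_h\phi(\sqrt n(\hat\psi_n-\psi(h)))$. Let $\pi=\mathcal N(0,kI)$ and $W_k\sim\mathcal N(0,(\Sigma^{-1}+k^{-1}I)^{-1})$.

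Let $\psi$ be differentiable at $h$. Draw $a\sim\pi$, and then draw the data with mean $h+a/\sqrt n$. The posterior law of $a$ is a translate of the law of $W_k$. By Anderson's lemma \cite[Lemma~8.5]{vdV}, translating a centered Gaussian vector cannot decrease the expectation of $\phi$. So every estimator of $\psi'(h)a$ has expected $\phi$-loss at least $\E\phi(\psi'(h)W_k)$. Since $\sqrt n(\psi(h+a/\sqrt n)-\psi(h))\to\psi'(h)a$ and $\phi$ is bounded and Lipschitz, dominated convergence gives
\begin{equation}\label{eq:bayes}
\liminf_{n\to\infty}\int R_n(h+a/\sqrt n)\,\pi(da)\ge\E\phi(\psi'(h)W_k).
\end{equation}
Let $U$ be a bounded measurable set. Since $0\le R_n\le k$ and translates of the indicator of $U$ converge to it in $L^1$,
\begin{equation*}
\int_U\int R_n(h+a/\sqrt n)\,\pi(da)\,dh-\int_UR_n(h)\,dh\to0 .
\end{equation*}
The reverse Fatou lemma, this limit, Fatou's lemma and \eqref{eq:bayes} now give
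\begin{equation*}
\int_U\limsup_nR_n(h)\,dh\ge\limsup_n\int_UR_n(h)\,dh\ge\int_U\E\phi(\psi'(h)W_k)\,dh .
\end{equation*}
As $U$ is arbitrary, $\limsup_nR_n(h)\ge\E\phi(\psi'(h)W_k)$ almost everywhere. Let $k\to\infty$.
\end{proof}

\begin{theorem}[Optimality of the constants]\label{thm:lower}
Fix any $F,g,A$ as in Assumption~\ref{ass:game} and any $\Sigma\succ0$. Give $\Gamma(h,b)$ the oracle $\tilde F(u,\xi)=F(u)+\xi$ with $\xi\sim\mathcal N(h,\Sigma)$. For almost every $b\in\setB$, the following holds. Consider any sequence of algorithms, possibly centralized and randomized, that know all data except $h$. Suppose the $n$-th makes at most $n$ calls and returns $\hat x$ and $\hat s\in\opT(\hat x)$. Then, for almost every $h$,
\begin{equation*}
\limsup_{n\to\infty}n\,\E\norm{\hat w}^2\ge\tr\Sigma,\qquad\limsup_{n\to\infty}n\,\E\norm{\hat u-u^*}^2\ge\tr(G\Sigma G^\top).
\end{equation*}
If each $g_i$ is the indicator of a polytope, then also $\limsup_nn\,\E[\res(\hat x)^2]\ge\tr(P\Sigma)$ for almost every $h$. Here $\hat w$, $\res$, $u^*$, $G$ and $P$ refer to $\Gamma(h,b)$.
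\end{theorem}
\begin{proof}
By Fubini's theorem, for almost every $b$ the game is regular for almost every $h$, and also nondegenerate in the case of polytopes. Fix such a $b$. The output of the $n$-th algorithm is a randomized function of $n$ independent draws of $\xi$.

We have $\hat w_u=h-\hat\psi_n$ for the estimator $\hat\psi_n=-(F(\hat u)+\bA^\top\hat y+\hat s_u)$. Lemma~\ref{lem:lecam} with $\psi(h)=h$ gives the first bound.

Next, let $\psi(h)$ be any variational equilibrium of $\Gamma(h,b)$. At each regular $h$, this map is differentiable with derivative $-G$. The lemma with $\hat\psi_n=\hat u$ gives the second bound.

For polytopes, $P$ takes finitely many values. For each such value, apply the lemma with $\psi(h)=Ph$ and $\hat\psi_n=-P(F(\hat u)+\bA^\top\hat y)$. Consider a nondegenerate $h$ whose projector is $P$. By Lemma~\ref{lem:face}, $\res(\hat x)\le r_1$ implies $\res(\hat x)\ge\norm{\hat\psi_n-Ph}$. Therefore
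\begin{equation*}
n\res(\hat x)^2\ge\min\{n\norm{\hat\psi_n-Ph}^2,k\}\qquad\text{once }nr_1^2\ge k,
\end{equation*}
which gives the third bound.
\end{proof}

Schedule (A) does not depend on $h$. By Theorem~\ref{thm:eff}, it attains all of these lower bounds simultaneously at almost every $h$.

\section{Conclusion}
At high accuracy, the number of samples that a monotone SGNEP requires is governed by the noise at an equilibrium. For every such game, a distributed scheme reaches residual $\eps$ with $(1+\eta)\sigma^2\eps^{-2}$ calls. The network, the multipliers and the Lipschitz constants affect only the accuracy from which this bound applies. For almost every game, the scheme converges linearly in the number of rounds, and under Gaussian noise its leading constants equal the best possible for a centralized method. We have not optimized the numerical constants of Algorithm~\ref{alg} or tested it numerically, and we claim no lower bound on communication. It remains open whether a single schedule, independent of the game, can remove the factor $1+\eta$ for all irregular games as well.

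\begin{thebibliography}{99}
\bibitem{YiPavel} P.~Yi and L.~Pavel, ``An operator splitting approach for distributed generalized Nash equilibria computation,'' \emph{Automatica}, vol.~102, pp.~111--121, 2019.
\bibitem{Franci} B.~Franci and S.~Grammatico, ``Stochastic generalized Nash equilibrium seeking in merely monotone games,'' arXiv:2002.08318, 2020.
\bibitem{Tao} H.~Tao, A.~Iannelli, M.~Marschner, M.~Staudigl, U.~V. Shanbhag, and S.~Cui, ``Complexity guarantees for risk-neutral generalized Nash equilibrium problems,'' arXiv:2506.11409, 2025.
\bibitem{JNT} A.~Juditsky, A.~Nemirovski, and C.~Tauvel, ``Solving variational inequalities with stochastic mirror-prox algorithm,'' \emph{Stochastic Systems}, vol.~1, pp.~17--58, 2011.
\bibitem{Cai} X.~Cai, C.~Song, C.~Guzm\'an, and J.~Diakonikolas, ``Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions,'' in \emph{NeurIPS}, 2022.
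\bibitem{AllenZhu} Z.~Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{NeurIPS}, 2018.
\bibitem{ChenLuo} L.~Chen and L.~Luo, ``Near-optimal algorithms for making the gradient small in stochastic minimax optimization,'' \emph{J. Mach. Learn. Res.}, vol.~25, no.~387, pp.~1--44, 2024.
\bibitem{JiLanZhu} Y.~Ji, G.~Lan, and J.~Zhu, ``Computation of strong solutions to stochastic variational inequalities,'' arXiv:2609.04188, 2026.
\bibitem{Alacaoglu} A.~Alacaoglu, ``How to make the gradient mapping small for constrained stochastic min-max problems and beyond,'' arXiv:2609.08380, 2026.
\bibitem{LeeKim} S.~Lee and D.~Kim, ``Accelerated algorithms for stochastic monotone inclusions with fixed queries,'' arXiv:2609.35631, 2026.
\bibitem{YoonLoizou} T.~Yoon and N.~Loizou, ``Dual-anchor acceleration is near-optimal for stochastic monotone root-finding,'' arXiv:2609.36033, 2026.
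\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol.~30, pp.~838--855, 1992.
\bibitem{DuchiRuan} J.~C. Duchi and F.~Ruan, ``Asymptotic optimality in stochastic optimization,'' \emph{Ann. Statist.}, vol.~49, pp.~21--48, 2021.
\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, ``Asymptotic normality and optimality in nonsmooth stochastic approximation,'' \emph{Ann. Statist.}, vol.~52, 2024.
\bibitem{Frostig} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford, ``Competing with the empirical risk minimizer in a single pass,'' in \emph{COLT}, 2015.
\bibitem{ROOT} C.~J. Li, W.~Mou, M.~J. Wainwright, and M.~I. Jordan, ``ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm,'' in \emph{COLT}, 2022.
\bibitem{JiangPananjady} L.~Jiang and A.~Pananjady, ``Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?'' arXiv:2603.25657, 2026.
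\bibitem{Tseng} P.~Tseng, ``A modified forward-backward splitting method for maximal monotone mappings,'' \emph{SIAM J. Control Optim.}, vol.~38, pp.~431--446, 2000.
\bibitem{Zhou} Q.~Zhou, ``Optimal oracle complexity for finite-sum monotone inclusions,'' arXiv:2610.05038, 2026.
\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Rockafellar} R.~T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol.~14, pp.~877--898, 1976.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{Mignot} F.~Mignot, ``Contr\^ole dans les in\'equations variationelles elliptiques,'' \emph{J. Funct. Anal.}, vol.~22, pp.~130--185, 1976.
\bibitem{AA} G.~Alberti and L.~Ambrosio, ``A geometrical approach to monotone functions in $\R^n$,'' \emph{Math. Z.}, vol.~230, pp.~259--316, 1999.
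\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.
\bibitem{Robinson} S.~M. Robinson, ``Some continuity properties of polyhedral multifunctions,'' \emph{Math. Programming Study}, vol.~14, pp.~206--214, 1981.
\end{thebibliography}
\end{document}
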